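# Scaling Comparison-Based Optimization to Non-Convex Functions with High Effective Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Random embedding lets simultaneous optimistic optimization (SOO) work in high dimensions when the effective dimension is low. This paper studies objectives whose effective dimension can be full: an unknown strictly increasing transformation of a sum of $m$ Hölder parts, each varying only along its own unknown $k$-dimensional subspace. The subspaces may overlap or be arbitrarily close. We prove that these objectives can be globally optimized from comparisons alone, which is all the information that SOO uses. The number of comparisons is polynomial in $m$, the dimension and $(2k/\varepsilon)^k$, where $\varepsilon$ is the normalized accuracy. For unconstrained problems, random embedding removes the dimension from the bound. The algorithm, ROSE, in fact learns the order of all pairs of solutions whose sums differ by more than $\varepsilon$, and it tolerates imprecise comparisons. Adaptivity is essential: evaluation points chosen in advance must be exponentially many.

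## Introduction

**Problem.** We wish to maximize a black-box function $f$ of $D$ variables. Qian and Yu (2016) combine SOO (Munos 2011) with random embedding (Wang et al. 2013), so that the effective dimension $d_e$ takes the place of $D$. They call the method RESOO, and they end by asking how to optimize functions whose effective dimension is high.

Some structure is needed, since general Lipschitz functions require about $\varepsilon^{-d_e}$ evaluations. We consider functions assembled from low-dimensional parts,

$$f(x)=\phi(h(x)),\qquad h=h_1+\dots+h_m. \tag{1}$$

Each $h_i$ has effective dimension at most $k$, and the *link* $\phi$ is strictly increasing. The parts, their subspaces and the link are all unknown, and $d_e$ can be as large as $\min\{mk,D\}$. Examples include two-layer networks with arbitrary Lipschitz activations ($k=1$), the $D$-variable Rosenbrock function on a cube ($k=2$), and rotated additive models with overlapping groups.

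The link is natural here. SOO and RESOO only compare values, so they are unaffected by it, and a human judge often supplies nothing but comparisons. It is also the main difficulty, because the observed values are no longer additive. We measure the simple regret of a solution $x$ on the scale of $h$, as $h(x^*)-h(x)$. Regret $\varepsilon$ in $h$ means regret at most $\phi(h(x^*))-\phi(h(x^*)-\varepsilon)$ in $f$.

**Related Work.** Later work has improved the rates of SOO (Bartlett, Gabillon, and Valko 2019), learned its partition (Sunkara and Tripathy 2025), and selected the embedding dimension automatically (Qian et al. 2026). The worst-case cost of these methods remains exponential in $d_e$. Additive Bayesian optimization avoids this cost for groups of coordinates, possibly after one change of basis, and it uses function values (Kandasamy, Schneider, and Póczos 2015; Li et al. 2016; Rolland et al. 2018).

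For unknown directions, Fornasier, Vybíral, and Daubechies (2021) recover smooth sums of ridge functions with linearly independent directions. The closest result is due to Liu (2025), who uniformly reconstructs a sum of Lipschitz ridge functions in polynomial time. That result concerns $k=1$, assumes that the directions are separated, and needs nearly exact values of $h$ itself. Additive models with an unknown smooth link have been studied in regression, with known coordinates (Horowitz and Mammen 2007).

Comparisons suffice for strongly convex objectives (Jamieson, Nowak, and Recht 2012). They also suffice for objectives that are linear in known Boolean features, by the inference method of Kane et al. (2017); see Cohen-Addad et al. (2025). When the parts depend on coordinates, tabulating them on a grid supplies such features. Unknown subspaces supply no such table.

**Our Contributions.** This paper proposes ruler-based ordinal successive elimination (ROSE) and proves three results.

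1. For fixed $k$, polynomially many comparisons determine the order of *all* $\varepsilon$-separated pairs in a ball, for every function (1) with Hölder parts. No separation, independence or incoherence is assumed (Theorem 1).
2. Global optimization follows, with an exponent proportional to $k$ instead of $d_e$. Random embedding makes the cost independent of $D$ for unconstrained problems, and also on the cube when the parts depend on coordinates (Theorem 2).
3. The problem becomes exponentially hard without adaptivity, without strict monotonicity of the link, or, for rotated parts, without evaluations outside the feasible region (Theorem 3).

The proof sets two exponents against each other. A combination of $t$ smoothed hypotheses can exceed its typical size only by a factor proportional to $t^{1/2}$. Hypotheses that agree with the same comparisons lie within $t^{-1/2-c}$ of a space of dimension $t/2$, for some $c>0$. Together, these facts prevent many hypotheses from hiding peaks at different places. The first builds on an inequality of Vybíral (2020). The elimination scheme follows Kane et al. (2017), and the final step is a rank argument in the spirit of Alon (2009).

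The following sections define the oracle, present ROSE, prove the guarantees and give the hard instances.

## Optimization by Comparisons

We allow a comparison to be wrong when the two solutions are nearly tied.

**DEFINITION 1 (Comparison Oracle)**
*An oracle for $h$ with **tolerance** $\tau$ is a fixed relation $\succeq$ such that, for all $u,v$, at least one of $u\succeq v$ and $v\succeq u$ holds, and $u\succeq v$ implies $h(u)\ge h(v)-\tau$. A function $g$ is **consistent** on a set $Q$ if $u\succeq v$ implies $g(u)\ge g(v)-\tau$ for all $u,v\in Q$.*

Comparing values of $f$ in (1) gives an oracle of tolerance zero. The next lemma collects two classical facts about tournaments (Landau 1953; Ajtai et al. 2016).

**LEMMA 1**
*Let $Q$ be finite and nonempty.*

*(i) There is a subset of at most $1+\log_2|Q|$ points such that every $v\in Q$ satisfies $u\succeq v$ for some $u$ in the subset. The same holds with the relation reversed.*

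*(ii) From the comparisons within $Q$, one can list $Q$ so that $g(u)\le g(v)+2\tau$ whenever $u$ precedes $v$ and $g$ is consistent on $Q$.*

*Proof.* Keep one valid direction for each pair of distinct points, and let $u$ be a point with the most wins. It beats at least half of the others. Selecting $u$, deleting it and the points it beats, and repeating proves (i).

If $v$ beats $u$, then some point beaten by $u$ beats $v$, since otherwise $v$ would have more wins. Thus $g(v)\le g(u)+2\tau$ for all $v\in Q$. Placing $u$ last and repeating proves (ii). ■

## ROSE

Norms are Euclidean unless marked otherwise.

**DEFINITION 2 (Sum of Low-Dimensional Parts)**
*Let $0<\alpha\le1$ and $1\le k\le d$. The class $\mathcal H_d(m,k,\alpha,L)$ consists of the functions*

$$h(x)=\sum_{i=1}^m\psi_i(U_ix),\qquad x\in\mathbb R^d,$$

*where $U_i\in\mathbb R^{k\times d}$ has orthonormal rows, $|\psi_i(u)-\psi_i(v)|\le L_i\|u-v\|^\alpha$, and $\sum_iL_i\le L$.*

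We will approximate smoothed members of this class by exponential sums. The following lemma says that a short exponential sum cannot be large at one point and negligible at typical points. The case $x=0$ is contained in Theorem 7 of Vybíral (2020). Throughout, $\zeta$ denotes a standard Gaussian vector.

**LEMMA 2**
*If $F(x)=\sum_{j=1}^sc_je^{\mathrm i\langle\xi_j,x\rangle}$ with $\xi_j\in\mathbb R^d$, then for every $x$,*

$$|F(x)|^2\le s\,e^{\|x\|^2/2}\,\mathbb E|F(\zeta)|^2.$$

*Proof.* Let $\gamma$ be the density of $\mathcal N(0,I/2)$, and consider the integral operator with kernel

$$\sqrt{\gamma(u+x)}\;F(x+u-v)\;\sqrt{\gamma(v)}.$$

Its rank is at most $s$, and its squared Hilbert–Schmidt norm is $\mathbb E|F(\zeta)|^2$. Its trace is $F(x)\int\sqrt{\gamma(u+x)\gamma(u)}\,du=F(x)e^{-\|x\|^2/4}$. The squared modulus of the trace is at most the rank times the squared Hilbert–Schmidt norm. ■

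We describe ROSE on the unit ball, with $L=1$, $h(0)=0$ and $0<\varepsilon\le1$. The general case follows by rescaling and subtracting a constant. Let $\mathcal H$ be this normalized class. We may take $\psi_i(0)=0$ for every part.

All parameters are determined by one large integer,

$$t=16\left\lceil\big(md(2k/\varepsilon)^k\big)^{c_\alpha}\right\rceil,$$

where $c_\alpha$ depends only on $\alpha$. Put

$$\delta=\frac{\varepsilon}{20},\qquad \tau=t^{-2},\qquad T=10\sqrt{\ln t},\qquad \sigma=\frac{\delta^{1/\alpha}}{T\sqrt k}.$$

Let $\Gamma$ be a $\delta^{1/\alpha}$-net inside the unit ball, with $|\Gamma|\le(3\delta^{-1/\alpha})^d$. The analysis also uses

$$\rho=2T\sqrt d,\qquad \beta=\frac{\pi\sigma}{2T},\qquad K=\lceil T/\beta\rceil,\qquad s=m(2K+1)^k.$$

We have $K=O(\sqrt k\,(\ln t)^{3/2}\delta^{-1/\alpha})$ and $(\ln t)^{3k/2}\le(30k/\alpha)^{3k/2}t^{\alpha/20}$. Hence a sufficiently large $c_\alpha$ ensures

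$$m,\ d,\ \rho,\ s,\ 1/\delta,\ \ln t,\ \log_2|\Gamma|\ \le\ t^{\alpha/10}. \tag{2}$$

It also makes $t$ larger than any prescribed constant depending only on $\alpha$. We use both facts freely.

ROSE draws a list $Y$ of $t^{22}$ *reference points* and a list $Z$ of $t^6$ *offsets*, all independent and standard Gaussian. They define three kinds of sets.

- The *cloud* of $x$ consists of $x$ and the points $x+\sigma z$ for $z\in Z$.
- The *spoke* of $v$ consists of the points $lv/p$ for $l=0,\dots,p$, where $p=\lceil t^{3/\alpha}\rceil$.
- The *batch* of a list $X$ is the union of the spokes of all points in the clouds of $X\cup Y$.

Write $\bar g(x)=\mathbb E\,g(x+\sigma\zeta)$. Let $\mathcal H_0$ contain those $g\in\mathcal H$ which satisfy, for all $x\in\Gamma\cup Y$,

$$\max_{z\in Z}|g(x+\sigma z)-g(x)|\le\delta,\qquad \Big|\frac1{|Z|}\sum_{z\in Z}g(x+\sigma z)-\bar g(x)\Big|\le\tau. \tag{3}$$

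No comparisons are needed to define $\mathcal H_0$.

**DEFINITION 3 (Resolved Point)**
*A list $X$ **resolves** $x\in\Gamma$ if its batch contains a point $v$ such that $|g(x)-g(v)|\le8\delta$ for every $g\in\mathcal H_0$ consistent on the batch. We call $v$ a **proxy** for $x$.*

---

**Algorithm 1** Ruler-Based Ordinal Successive Elimination (ROSE)

**Input:** Parameters $d,m,k,\alpha,\varepsilon$; an oracle of tolerance $\tau$.

**Procedure:**

1. Draw $Y$ and $Z$, and set $\mathcal U=\Gamma$.
2. Repeat $\lceil\log_2|\Gamma|\rceil+5$ times, stopping if $\mathcal U$ is empty:
   - Draw a list $X$ of $4t$ independent uniform points of $\mathcal U$.
   - Compare all pairs in the batch of $X$.
   - Remove from $\mathcal U$ every point that $X$ resolves, and record a proxy for it.
3. Give any remaining point the proxy $0$. Compare all pairs of proxies and list them by Lemma 1(ii).
4. **return** the score that maps $x$ to the position of the proxy of its nearest net point.

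---

## Theoretical Study

We first show that the reference sample controls all combinations of hypotheses at once. Let $\|F\|_Y^2=|Y|^{-1}\sum_{y\in Y}|F(y)|^2$.

**LEMMA 3**
*With probability at least $0.99$ over $Y$ and $Z$, the following hold.*

*(i) Every point in a cloud of $\Gamma\cup Y$ has norm at most $\rho$.*

*(ii) $h\in\mathcal H_0$.*

*(iii) For all $g_1,\dots,g_t\in\mathcal H$, all $c\in\mathbb R^t$ with $\|c\|\le1$, and all $\|x\|\le1$, the function $F=\sum_jc_j\bar g_j$ satisfies*

$$|F(x)|\le2\sqrt{ts}\,\big(\|F\|_Y+1/t\big).$$

*Proof.* A standard Gaussian variable has modulus at least $T$ with probability at most $2t^{-50}$. By a union bound, with probability $1-O(1/t)$, all coordinates of $y$, $z$ and $U_iz$ have modulus below $T$, for all $y\in Y$, $z\in Z$ and all parts of $h$. This gives (i). It also gives the first condition in (3) for $h$, because $(\sigma T\sqrt k)^\alpha=\delta$.

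The variable $h(x+\sigma\zeta)-h(x)$ has modulus at most $1+\|\zeta\|$, so its sub-Gaussian norm is $O(\sqrt d)$. The second condition in (3) therefore fails at a given $x$ with probability at most $2\exp(-\Omega(t^2/d))$. Conditioning on $Y$ and taking a union bound over $\Gamma\cup Y$ proves (ii).

For (iii), we use two properties of $Y$:

- For every unit vector $u$, at most a fraction $t^{-9}$ of $Y$ satisfies $|\langle u,y\rangle|>T$.
- For every $\|\xi\|\le t$, the average of $e^{\mathrm i\langle\xi,y\rangle}$ over $Y$ is within $t^{-9}$ of its expectation.

The expected uniform deviation is $O(\sqrt{d/|Y|})$ in the first case, by the VC inequality for halfspaces. It is $O(t\sqrt{d/|Y|})$ in the second, by symmetrization and contraction (see Vershynin 2018). By Markov's inequality, both properties hold with probability $1-O(\sqrt d/t)$. All the failure probabilities so far sum to less than $0.01$.

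Now fix any $g=\sum_i\psi_i(U_i\,\cdot)\in\mathcal H$. Restrict $\psi_i$ to $[-2T,2T)^k$ and extend it periodically. The extension is bounded by $L_i\rho$. After convolution with $\mathcal N(0,\sigma^2I_k)$, its Fourier coefficient at frequency $\pi n/(2T)$, $n\in\mathbb Z^k$, has modulus at most $L_i\rho\,e^{-\beta^2\|n\|^2/2}$. Discarding the terms with $\|n\|_\infty>K$ causes an error of at most

$$L_i\rho\,e^{-T^2/4}\Big(\sum_{l\in\mathbb Z}e^{-\beta^2l^2/4}\Big)^k\le L_i\rho\,t^{-25}(5/\beta)^k\le L_i\rho s\,t^{-25}.$$

Compose the retained series with the $U_i$ and add them. The result is a real exponential sum $G$ with at most $s$ terms. Its frequencies have norm at most $t/2$, and the moduli of its coefficients sum to at most $\rho s\le t$.

Suppose that $\|U_ix\|_\infty\le T$ for all $i$. Then $\psi_i$ and its periodic extension agree at $U_ix+\sigma U_i\zeta$ unless $\|U_i\zeta\|_\infty\ge T$. They always differ there by at most $L_i(2\rho+\|U_i\zeta\|)$. By Cauchy–Schwarz,

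$$|G(x)-\bar g(x)|\le\rho s\,t^{-25}+(2\rho+\sqrt k)\sqrt{2k}\,t^{-25}\le t^{-20}.$$

This applies throughout the unit ball, and to all but a fraction $mk\,t^{-9}\le t^{-8}$ of $Y$. On the rest of $Y$ we have $|G-\bar g|\le2t$. Thus $\|G-\bar g\|_Y\le3t^{-3}$.

Construct $G_j$ in this way for each $g_j$, and put $F^*=\sum_jc_jG_j$. It has at most $ts$ terms. Since $\|c\|_1\le\sqrt t$, the moduli of its coefficients sum to at most $t^{3/2}$. Expanding the square and using the second property of $Y$ gives $\mathbb E|F^*(\zeta)|^2\le\|F^*\|_Y^2+t^{-6}$. Lemma 2 now yields

$$|F(x)|\le t^{-19}+e^{1/4}\sqrt{ts}\,\big(\|F\|_Y+3t^{-5/2}+t^{-3}\big),$$

which implies (iii). ■

Comparisons do not reveal values. They do, however, locate each queried point on a *ruler* made of a few spokes. Every consistent hypothesis is nearly monotone along the ordered ruler and has no large gaps there. An *interval* of the ruler means a set of consecutive points in this order.

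**LEMMA 4**
*Let $P$ be a nonempty set of at most $t^{30}$ points of norm at most $\rho$. There are*

- *an ordered set $\mathcal R$, the union of the spokes of at most $100\ln t$ points of $P$,*
- *a set of at most $t/8$ **marks** in $\mathcal R$, and*
- *a map $a:P\to\mathcal R$,*

*such that every $g\in\mathcal H$ consistent on $\mathcal R$ has the following properties.*

*(i) $g(u)\le g(v)+2\tau$ whenever $u$ precedes $v$ in $\mathcal R$.*

*(ii) If $v\in P$ and $g$ is consistent on $\mathcal R\cup\{v\}$, then $|g(v)-g(a(v))|\le2\tau$.*

*(iii) On any interval without marks, $g$ varies by at most $t^{-3\alpha/4}$.*

*(iv) For each probability distribution $\nu$ on $\mathcal R$, there is a partition of $\mathcal R$ into at most $t/2$ blocks, not depending on $g$, such that $g=b+e$ on $\mathcal R$, where $b$ is constant on each block and $\mathbb E_\nu e^2\le\frac12t^{-1-\alpha/2}$.*

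*Proof.* Apply Lemma 1(i) to $P$ in both directions, and let $\mathcal R$ be the union of the spokes of the selected points. Order $\mathcal R$ by Lemma 1(ii). This proves (i).

Each $v\in P$ satisfies $u^+\succeq v\succeq u^-$ for two selected points. Walk along their spokes from $u^-$ through $0$ to $u^+$. Some consecutive points $u,u'$ of this walk satisfy $u'\succeq v\succeq u$. Set $a(v)=u$. Since $|g(u')-g(u)|\le(\rho/p)^\alpha\le\tau$, consistency gives (ii).

Let $\Sigma$ be the union of the full segments carrying these spokes. It is connected. Spread the marks evenly over the spokes, so that each point of $\Sigma$ is within $O(\rho\ln t/t)$ of a mark. By (2), every value of $g$ on $\Sigma$ is then within $\theta=O(t^{-4\alpha/5})$ of its value at some mark.

Suppose that $u,v\in\mathcal R$ satisfy $g(v)-g(u)>2\theta+4\tau$. By continuity, $g$ takes the value $(g(u)+g(v))/2$ on $\Sigma$. Hence some mark $w$ satisfies $g(u)+2\tau<g(w)<g(v)-2\tau$. By (i), $w$ lies between $u$ and $v$. As $2\theta+4\tau\le t^{-3\alpha/4}$, this proves (iii).

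For (iv), make every mark a singleton block. For $l=1,\dots,t/16$, do the same with the first point at which the cumulative $\nu$-mass reaches $16l/t$. The remaining maximal intervals are the other blocks. There are at most $3t/8+1\le t/2$ blocks in all. Each block with more than one point has mass at most $16/t$ and contains no mark.

Let $b$ equal, on each block $B$, the value of $g$ at its first point, and let $\omega_B=\max_Bg-\min_Bg$. By (i), the maximum on one block exceeds the minimum on the next by at most $2\tau$. Since $|g|\le\rho$ on $\mathcal R$, we get $\sum_B\omega_B\le2\rho+\tau t\le3\rho$. Therefore

$$\mathbb E_\nu e^2\le\frac{16}{t}\Big(\max_B\omega_B\Big)\sum_B\omega_B\le48\rho\,t^{-1-3\alpha/4}\le\tfrac12t^{-1-\alpha/2}.\qquad■$$

The next lemma is the central step. It says that in any long list, many points are resolved by the others.

**LEMMA 5**
*Assume the conclusions of Lemma 3. For any $x_1,\dots,x_{4t+1}\in\Gamma$, there are fewer than $2t$ indices $j$ such that the list with its $j$-th entry removed fails to resolve $x_j$.*

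*Proof.* Call such an index *bad*, and suppose that at least $2t$ indices are bad. Apply Lemma 4 to the union $P$ of the clouds of $Y$ and of all the $x_i$. Let $I_i$ be the smallest interval of $\mathcal R$ that contains $a(v)$ for every $v$ in the cloud of $x_i$.

*Step 1: choosing the hypotheses.* We set aside two kinds of indices.

- For each spoke used in $\mathcal R$ whose endpoint lies in the cloud of some $x_i$, set aside one such $i$.
- For each mark, consider the intervals $I_i$ containing it, if there are any. Set aside the index of one that starts earliest and of one that ends latest.

At most $100\ln t+t/4\le t$ indices are set aside. Choose a set $J$ of $t$ bad indices from the rest.

For $j\in J$, the batch obtained without the $j$-th entry contains $\mathcal R$, the clouds of $Y$, and the clouds of all $x_i$ with $i\ne j$. In particular it contains $a(x_j)$, and this point is not a proxy for $x_j$. So there is a function $g_j\in\mathcal H_0$, consistent on that batch, with

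$$|g_j(x_j)-g_j(a(x_j))|>8\delta. \tag{4}$$

*Step 2: each hypothesis disagrees with the ruler only at its own point.* For any function $e$ on $\mathcal R$, and $x$ in $Y$ or in the list, define

$$e^\circ(x)=\frac1{|Z|}\sum_{z\in Z}e\big(a(x+\sigma z)\big).$$

This is linear in $e$. Lemma 4(ii) and (3) give

$$|\bar g_j(x)-g_j^\circ(x)|\le3\tau\qquad\text{for }x\in Y\text{ and for }x=x_i,\ i\ne j. \tag{5}$$

We claim that $g_j$ varies by at most $5\delta$ on $I_j$. If $I_j$ contains no mark, this follows from Lemma 4(iii). Otherwise $I_j\subseteq I_i\cup I_{i'}$ for two set-aside indices whose intervals share a mark. By (3) and Lemma 4(ii), the values of $g_j$ at both ends of $I_i$ are within $\delta+2\tau$ of $g_j(x_i)$. By Lemma 4(i), its values throughout $I_i$ are within $\delta+4\tau$ of $g_j(x_i)$. The same holds for $i'$. The variation on the union is thus at most $4\delta+16\tau\le5\delta$.

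The claim gives $|g_j^\circ(x_j)-g_j(a(x_j))|\le5\delta$, and (3) gives $|\bar g_j(x_j)-g_j(x_j)|\le\delta+\tau$. Combining these with (4),

$$|\bar g_j(x_j)-g_j^\circ(x_j)|\ge\delta. \tag{6}$$

*Step 3: cancelling the unknown links.* Let $\nu$ be the law of $a(x+\sigma z)$, where $z$ is uniform on $Z$ and, independently, $x$ is drawn uniformly from $Y$ or from $(x_i)_{i\in J}$, each with probability $1/2$. Write $g_j=b_j+e_j$ as in Lemma 4(iv), and put $\Delta=t^{-1/2-\alpha/4}$. Jensen's inequality gives, for each $j\in J$,

$$\|e_j^\circ\|_Y^2\le\Delta^2,\qquad\frac1t\sum_{i\in J}e_j^\circ(x_i)^2\le\Delta^2. \tag{7}$$

The functions $b_j$ lie in a space of dimension at most $t/2$. Let $\Pi$ be the orthogonal projection of $\mathbb R^J$ onto $\{c:\sum_jc_jb_j=0\}$. Then $\operatorname{tr}\Pi\ge t/2$. Every row of $\Pi$ lies in this subspace and has norm at most one. For $i\in J$, put

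$$F_i=\sum_{j\in J}\Pi_{ij}\bar g_j,\qquad E_i=\sum_{j\in J}\Pi_{ij}g_j^\circ=\sum_{j\in J}\Pi_{ij}e_j^\circ.$$

A projection does not increase the Frobenius norm, and $E_i(x_i)^2\le\sum_je_j^\circ(x_i)^2$. So (7) and Cauchy–Schwarz imply

$$\frac1t\sum_{i\in J}\|E_i\|_Y\le\Delta,\qquad\frac1t\sum_{i\in J}|E_i(x_i)|\le\sqrt t\,\Delta. \tag{8}$$

*Step 4: the contradiction.* Each row of $\Pi$ has $\ell_1$ norm at most $\sqrt t$, and $3\tau\sqrt t\le1/t$. Hence (5) and (6) give

$$\|F_i\|_Y\le\|E_i\|_Y+\frac1t,\qquad\delta\,\Pi_{ii}\le|F_i(x_i)|+|E_i(x_i)|+\frac1t.$$

Bound $|F_i(x_i)|$ by Lemma 3(iii), average over $i\in J$, and use (8) and (2):

$$\frac\delta2\le2\sqrt{ts}\Big(\Delta+\frac2t\Big)+\sqrt t\,\Delta+\frac1t\le8t^{-\alpha/5}.$$

This contradicts $\delta\ge t^{-\alpha/10}$. ■

We now state the main result. Below, $C_\alpha$ denotes a constant depending only on $\alpha$.

**THEOREM 1**
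*Let $h\in\mathcal H_d(m,k,\alpha,L)$, $R>0$ and $0<\varepsilon\le LR^\alpha$, and put*

$$n=\Big[m\,d\,\big(2kLR^\alpha/\varepsilon\big)^k\Big]^{C_\alpha}.$$

*Given an oracle of tolerance at most $\varepsilon/n$, ROSE makes at most $n$ comparisons. With probability at least $0.95$, its output satisfies*

$$h(x)>h(x')+\varepsilon\quad\Longrightarrow\quad\operatorname{score}(x)>\operatorname{score}(x')$$

*simultaneously for all $x,x'$ of norm at most $R$.*

*Proof.* Normalize as above. The algorithm visits at most $t^{31}(p+1)$ points and compares each pair at most once. This gives the bound on comparisons, and $\varepsilon/n\le\tau$, when $C_\alpha$ is large enough.

Condition on $Y,Z$ satisfying Lemma 3, and on the set $\mathcal U$ at the start of a round. The expected fraction of $\mathcal U$ that survives equals the probability that $4t$ uniform points fail to resolve one further uniform point. By symmetry and Lemma 5, this is at most $2t/(4t+1)<1/2$. After the last round, $\mathbb E|\mathcal U|\le1/32$. Thus, with total probability at least $0.95$, Lemma 3 holds and every net point is resolved.

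On this event $h\in\mathcal H_0$, and $h$ is consistent on every batch. Each point of the ball therefore has an $h$-value within $\delta+8\delta$ of the proxy that determines its score. If $h(x)>h(x')+20\delta$, the values of the two proxies differ by more than $2\delta\ge2\tau$. Lemma 1(ii) then lists them in the correct order. ■

The proof also covers independent noise. Suppose that each answer is correct with probability at least $1/2+\kappa$ whenever the gap exceeds $\varepsilon/n$, and take the majority of $O(\kappa^{-2}\log n)$ repetitions. After line 1 only finitely many pairs can be compared, so we may draw all the majority answers then and correct those that violate the tolerance. Lemma 3 does not involve the oracle, and the run meets a corrected pair with probability at most $0.01$.

For optimization, let $P_{\mathcal X}$ denote the Euclidean projection onto $\mathcal X$.

**THEOREM 2**
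*Let $h\in\mathcal H_D(m,k,\alpha,L)$ and $0<\varepsilon\le LR^\alpha$, and put $S=m(2kLR^\alpha/\varepsilon)^k$. In each case below, $n$ comparisons of tolerance at most $\varepsilon/n$ yield, with probability at least $0.9$, a solution of simple regret at most $\varepsilon$.*

*(i) The feasible region $\mathcal X$ is any known nonempty compact subset of the ball of radius $R$, comparisons outside $\mathcal X$ are allowed, and $n=(DS)^{C_\alpha}$. The returned solution is feasible.*

*(ii) The problem is unconstrained, some maximizer has norm at most $R$, and $n=S^{C_\alpha}$.*

*(iii) The feasible region is $\mathcal X=[-1,1]^D$, each part depends on at most $k$ coordinates, $R=\sqrt{mk}$, and $n=S^{C_\alpha}$. All compared points and the returned solution are feasible.*

*Proof.* For (i), apply Theorem 1 with $d=D$ and return a point of $\mathcal X$ with the highest score.

For (ii), let $d=64mk$, and let $A\in\mathbb R^{D\times d}$ have independent $\mathcal N(0,1/d)$ entries. Let the columns of $W$ be an orthonormal basis for the span of the subspaces of all parts. Its dimension $d_e$ is at most $mk$. With probability at least $1-2e^{-u^2/2}$, all $d_e$ singular values of the Gaussian matrix $W^\top A$ are within $(\sqrt{d_e}+u)/\sqrt d$ of $1$ (Davidson and Szarek 2001). Taking $u=3$, they lie in $[1/2,3/2]$ with probability at least $0.97$.

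On this event, $y\mapsto h(Ay)$ belongs to $\mathcal H_d(m,k,\alpha,3L/2)$. Moreover, some $y^*$ of norm at most $2R$ satisfies $W^\top Ay^*=W^\top x^*$, so that $h(Ay^*)=h(x^*)$. Apply Theorem 1 on the ball of radius $2R$, and return the image under $A$ of a point with the highest score.

For (iii), the map $P_{\mathcal X}$ acts coordinatewise and is non-expansive. Hence $h\circ P_{\mathcal X}\in\mathcal H_D(m,k,\alpha,L)$. This function has a maximizer in $\mathcal X$ supported on at most $mk$ coordinates. Apply (ii) to it and project the output. ■

Case (iii) uses the same clipped embedding $P_{\mathcal X}(Ay)$ as RESOO, with ROSE in the place of SOO. Solving for $\varepsilon$ in cases (ii) and (iii) shows that $n$ exact comparisons give simple regret at most

$$2k\,LR^\alpha\,m^{1/k}\,n^{-1/(C_\alpha k)}$$

with probability at least $0.9$. A guarantee based only on $d_e$ cannot have a worst-case rate better than $n^{-\alpha/d_e}$, and $d_e$ can equal $mk$. The order $1/k$ of our exponent is optimal, because the usual family of disjoint bumps forces the rate $n^{-\alpha/k}$ even for one part in a known subspace.

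## Hard Instances

One might hope to estimate $h$ and $\phi$ from a sample fixed in advance and then maximize the estimate. The first statement below rules this out, so the unknown link changes the nature of the problem. The other two explain the remaining conditions of Theorem 2. The construction for the third is standard for ridge functions (see Doerr and Mayer 2021).

**THEOREM 3**
*Let $\mathcal X=[-1,1]^D$ and $h\in\mathcal H_D(2D^2,2,1,4D^2)$. Consider algorithms that observe exact values of $f=\phi\circ h$ and must return, with probability at least $0.9$, a point of $\mathcal X$ with simple regret at most $1/8$. They need $\Omega(2^D)$ evaluations in each of the following situations.*

*(i) The evaluation points are chosen in advance.*

*(ii) The link is only assumed to be non-decreasing.*

*(iii) All evaluations must lie in $\mathcal X$, and the subspaces are arbitrary.*

*Proof.* Draw $w$ uniformly from $\{-1,1\}^D$, and let

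$$u_w(x)=\sum_{i=1}^D\min\{|x_i-w_i|,1\}.$$

The $2^D$ sets $O_w=\{u_w<1\}=\{x:\|x-w\|_1<1\}$ are disjoint.

(i) Choose one of two instances with equal probability. The first has $h=u_w-u_w^2$ and the identity link. The second has $h=-u_w$ and the strictly increasing link given by $\phi(z)=-z-z^2$ for $z\le-1$ and $\phi(z)=z+1$ for $z\ge-1$. Both choices of $h$ belong to the stated class, and the two objectives agree outside $O_w$.

Success requires $u_w>1/8$ in the first instance and $u_w\le1/8$ in the second. A design of $n$ points chosen in advance meets $O_w$ with probability at most $n2^{-D}$. The success probability is therefore at most $1/2+n2^{-D}$.

(ii) Take $h=-u_w$ and $\phi(z)=\max\{0,z+1\}$. Then $f$ vanishes outside $O_w$, and a successful output lies in $O_w$. Following the run in which every answer is zero shows that the success probability is at most $(n+1)2^{-D}$.

(iii) Take the single part $f(x)=h(x)=\max\{0,\langle w,x\rangle-D+1\}$. On $\mathcal X$ it equals the objective in (ii), so the same argument applies. ■

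By Theorem 2(iii), a number of adaptive, feasible comparisons polynomial in $D$ solves the instances used in (i).

## Conclusion

This paper shows that a high effective dimension need not make comparison-based global optimization expensive. For a monotone transformation of a sum of low-dimensional parts, the exponent is governed by the dimension of one part, however the unknown subspaces are arranged. The number of parts enters polynomially, and random embedding removes the ambient dimension in unconstrained and coordinate-wise problems.

The result has three limits. First, it counts comparisons and not computation. A polynomial running time cannot be expected in general, since maximizing $\sum_{\{i,j\}\in E}|x_i-x_j|$ on the cube is the maximum cut problem. Second, the constant $C_\alpha$ is large, so ROSE establishes tractability and is not a practical method. Third, the parts must be Hölder everywhere, whereas SOO needs only one-sided smoothness at a maximizer. The best exponent, and whether one-sided smoothness suffices, remain open.
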